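# Phase Transitions in Tiled LLM Inference: Which Batch Size Does Continuous Batching Choose?

Claude

*Autonomous unpublished manuscript*

A GPU pads each batch of Large Language Model (LLM) tokens to a whole number of tiles, so batch execution time is a staircase in the batch size. Bari, Hegde and de Veciana modeled this effect and designed a throughput-optimal scheduler that aligns its batches with the tiles. We ask what the staircase does to ordinary continuous batching, which serves every pending request in every round.

This scheduler loses no capacity, but it has many metastable batch sizes. For every workload with bounded lengths, including prefill and position-dependent attention costs, we prove that as the tile width grows the steady state selects one of them. The selection changes discontinuously at a sequence of critical loads. When batch time depends only on the tile count, the move from $k$ to $k+1$ tiles occurs at load exactly $k\ln(1+1/k)$, whatever the output-length distribution. In particular, the time between tokens doubles at load $\ln 2\approx0.693$, although a single tile can carry every load below one. For general workloads we determine the selected batch size in heavy traffic: it is asymptotically the middle metastable one.

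## 1 Introduction

***Tiles and continuous batching.*** The linear layers of a Transformer process tokens in tiles of some width $t$, typically 64 or 128. A batch of $t+1$ tokens costs these layers as much as a batch of $2t$. Bari, Hegde and de Veciana [2] built this ceiling into a queueing model. Their Resource-Aware Dynamic (RAD) scheduler avoids most padding by decoding $t$ requests at a time. Continuous batching [20], by contrast, lets the traffic set the batch size. The DistServe decode node [21], as formalized in [2, Algorithm 5], is an example.

***Padding can sustain itself.*** Suppose a fluctuation pushes the batch into a second tile. Rounds become longer, more requests arrive in each round, and the batch may remain in the second tile after the fluctuation has passed. The same traffic can therefore support several operating points, each with its own Time Between Tokens (TBT) and memory footprint. Stability results cannot distinguish them. This paper asks which one the system chooses.

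***Contributions.*** Let $\rho<1$ be the load relative to perfect tiling. Our asymptotic results are for large tile width.

(1) *Metastability.* Greedy continuous batching is stable for every $\rho<1$. In heavy traffic it has on the order of $1/(1-\rho)$ operating points, each of which persists for a time exponential in $t$. See Section 4.1.

(2) *A Cascade of Phase Transitions.* Every workload has critical loads $\rho_1\le\rho_2\le\cdots<1$ such that the steady state uses exactly $k$ tiles for $\rho_{k-1}<\rho<\rho_k$. See Section 4.2.

(3) *Exact, Insensitive Critical Loads.* For a pure staircase, $\rho_k=k\ln(1+1/k)$ for every output-length distribution. We also allow a fixed overhead per batch. See Section 4.3.

(4) *A Half-Tile Law.* For every workload in the model of [2], steady-state TBT in heavy traffic is asymptotic to $1/(2(1-\rho))$ tile times. See Section 4.4. Capping the batch at one tile keeps TBT bounded at all these loads. See Section 5.

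### 1.1 Related Work

*1.1.1 Queueing models of LLM inference.* We use the batch-time model of [2]. Dai et al. [6] fit a staircase with a fixed overhead to GPU measurements and prove that work-conserving schedulers are throughput optimal. Nie et al. [14] study stability under memory constraints. These results concern capacity and do not locate the steady state. Ramani and Tantawi [16] approximate batch occupancy by a birth–death chain based on a linear iteration time. Jang et al. [10] measure the effect of padding to compiled batch sizes. Ao et al. [1] find multiple equilibria in a deterministic, saturated model of continuous batching, where the cause is memory eviction. We know of no earlier analysis of the equilibria created by tiling.

*1.1.2 Queues with slowdown.* Congestion-dependent service is known to cause bistability; see Dong et al. [7] and Selen et al. [18]. Puhalskii [15] analyzes a metastable loss network in the spirit of Freidlin and Wentzell [9].

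The closest classical result is the insensitive product form for symmetric queues [11]. If the pure staircase is idealized as processor sharing, then $n$ requests have stationary weight $\prod_{j\le n}\rho t\lceil j/t\rceil/j$. Comparing neighboring peaks of this weight gives the numbers $k\ln(1+1/k)$. The batch system does not have this product form, so Theorem 3 needs a different argument. Theorems 2 and 4 also allow costs that depend on each request's prompt and age.

*1.1.3 Techniques.* Observing a gated queue once per round is standard for polling systems [17]. Deriving sharp thresholds from isoperimetry goes back to Margulis; see [19]. Locating a threshold by combining sharpness with a symmetry is familiar from percolation [12]. We apply these ideas to the arrival noise over exponentially long time intervals.

## 2 Background

### 2.1 Batch execution time

In [2, Eq. (7)], a batch of $n$ decode-iterations takes time $\lceil n/t\rceil/\mu_{\rm Lin}$, plus one term per request for self-attention and non-linear operations. That term depends on the request's token position. A prefill run in its own batches, with RAD's chunk size, takes a time determined by the prompt length. We take $1/\mu_{\rm Lin}$, the *tile time*, as the unit of time.

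### 2.2 Probabilistic tools

Let $\Phi$ be the standard normal distribution function, and put
$$D(b\|\mu)=b\ln(b/\mu)-b+\mu,\qquad \psi(b,\mu)=\operatorname{sgn}(b-\mu)\sqrt{2D(b\|\mu)}.$$
We use the Chernoff bound and Cramér's theorem for $\mathrm{Poi}(n\mu)/n$, whose rate function is $D(\cdot\|\mu)$, and the Foster–Lyapunov criterion [13]. We also use four published facts.

**Fact 1** (Poisson limit of [22]). *For integers $j\ge0$,*
$$P(\mathrm{Poi}(\mu)\le j-1)\le\Phi(\psi(j,\mu))\le P(\mathrm{Poi}(\mu)\le j).$$

**Fact 2** (Gaussian isoperimetry [3]). *If a Borel set in $\mathbb R^n$ has standard Gaussian measure $\Phi(a)$, its Euclidean $r$-neighborhood has measure at least $\Phi(a+r)$.*

**Fact 3** (Contraction [4]). *If a distribution function $F$ has density proportional to $e^{-y^2/2-V(y)}$ on an interval, with $V$ convex, then $F^{-1}\circ\Phi$ is 1-Lipschitz.*

**Fact 4** (Tree formula [9, Chapter 6]). *The stationary probability of a state in a finite irreducible chain is proportional to the sum, over spanning trees directed toward that state, of the product of the transition probabilities on the tree's edges.*

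## 3 System Model

We consider one inference node. Under the uniformly random planner of [2], the results apply to each node separately.

***Workload.*** Requests arrive as a Poisson process of rate $\lambda t$. Each independently has type $i\in\{1,\dots,d\}$ with probability $p_i>0$. A type-$i$ request needs $L_i\ge1$ decode-iterations. Its iteration at age $s\in\{0,\dots,L_i-1\}$ adds time $w_i(s)/t\ge0$ on top of the tile cost. Prefill time, if any, is included in $w_i(0)$. We call $(p_i,L_i,w_i)_i$ the *workload* and write
$$\ell=\max_iL_i,\qquad \bar L=\sum_ip_iL_i,\qquad \bar W=\sum_ip_i\sum_sw_i(s),\qquad w_{\max}=\max_{i,s}w_i(s).$$

***Scheduler.*** Greedy Continuous Batching (GCB) proceeds in rounds.

**Algorithm 1** One round of GCB

1. Admit all requests that arrived during the previous round, and run their prefills, if any.
2. Run one batch containing a decode-iteration of every admitted, unfinished request.
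3. Remove the requests that have finished.

Let $N_m$ be the number of requests in round $m$. The *level* and duration of the round are
$$K_m=\max\{1,\lceil N_m/t\rceil\},\qquad T_m=\gamma+K_m+\frac1t\sum_{\text{requests}}w_i(s).\tag{1}$$
Here $\gamma\ge0$ is a fixed overhead. The model of [2] has $\gamma=0$. The batch-time model of [6], on a decode node, has $w\equiv0$. Consecutive decode-iterations of a request are one round apart, so $T_m$ is the TBT.

**Assumption 1.** *Memory and token budgets do not limit admission. An empty node runs an empty round of length $\gamma+1$, as in (1).*

***Load and scaling.*** Define
$$\rho=\lambda(\bar L+\bar W),\qquad \beta=\frac{\bar L}{\bar L+\bar W},\qquad \eta=\rho(1-\beta),\qquad z_k=\frac{\rho\beta(k+\gamma)}{1-\eta}.$$
Under the assumptions of [2], $\rho$ is the arrival rate times their $\bar T^R$, and RAD can stabilize every $\rho<1$. The number $\beta$ is the share of useful work done in the tiled layers of decode batches.

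We let $t\to\infty$ with the workload, $\gamma$ and $\rho$ fixed. This is the usual many-server scaling, and any given system belongs to such a family. We write $\pi_\rho$ for the stationary law observed once per round.

## 4 The Phases of Continuous Batching

### 4.1 Stability and metastability

**Theorem 1 (Metastability).** *Let $\rho<1$. GCB is positive recurrent for every $t$. If $k-1<z_k<k$, then there is $c>0$ such that, for all large $t$, there are initial states from which*
$$P(K_m=k\text{ for all }m\le e^{ct})\ge1-e^{-ct}.$$

For $\gamma=0$, the condition reads $k<(1-\eta)/(1-\rho)$. Level 1 is then metastable at every load, and in heavy traffic about $\beta/(1-\rho)$ levels coexist. The proof is in Appendix A.

### 4.2 Selection of a level

**Theorem 2 (Phase Transitions).** *For every workload and $\gamma\ge0$, there are numbers $0=\rho_0<\rho_1\le\rho_2\le\cdots<1$, independent of $t$ and tending to $1$, such that for $k\ge1$,*
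$$\lim_{t\to\infty}\pi_\rho(K>k)=\begin{cases}0,&0<\rho<\rho_k,\\1,&\rho_k<\rho<1.\end{cases}$$
*The convergence is exponentially fast in $t$. For $\rho_{k-1}<\rho<\rho_k$, in stationary probability,*
$$K\to k,\qquad N/t\to z_k,\qquad T\to\frac{k+\gamma}{1-\eta}.$$

Thus the batch size and TBT both jump at each critical load. To prove this, we write the system as a monotone function of Gaussian noise, in which a small increase in load outweighs a large displacement of the noise. A finite-state approximation then shows that the thresholds converge. See Appendix B.

### 4.3 Exact critical loads

**Theorem 3 (Insensitivity).** *Suppose $w\equiv0$. For every output-length distribution,*
$$\rho_k=k\ln\Big(1+\frac1{k+\gamma}\Big),\qquad k\ge1.$$
*Moreover, for $\rho_{k-1}<\rho<\rho_k$ there are $C,c>0$, depending only on $\rho$ and $\gamma$, such that for every $t$,*
$$\pi_\rho(K\ne k)\le C\ell^Ce^{-ct}.$$

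For $\gamma=0$, the first critical loads are $0.693$, $0.811$, $0.863$ and $0.893$. The bound allows output lengths to grow with the tile width, provided $\ln\ell=o(t)$.

The insensitivity has a simple cause. At a fixed level, the population is Poisson. When it reaches a tile boundary by chance, its mix of ages is still the equilibrium mix. The new round length then carries it to the neighboring level without a second rare event. The proof is in Appendix C.

**Remark 1.** *For general $w$, we have $\gamma+K\le T\le(1+w_{\max})(\gamma+K)$. The monotone coupling of Appendix A therefore places $\beta\rho_k$ between $r_k/(1+w_{\max})$ and $r_k$, where $r_k$ is the value in Theorem 3.*

### 4.4 General workloads in heavy traffic

With attention or prefill costs, the population is no longer Poisson within a level. The selected level nevertheless obeys a universal law.

**Theorem 4 (Half-Tile Law).** *Fix any workload and $\gamma\ge0$, and let $\Gamma=\beta(\gamma+\frac12)$. There is a constant $C$ such that, for every $\rho<1$ sufficiently close to $1$,*
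$$\lim_{t\to\infty}\pi_\rho\left(\Big|K-\frac{\Gamma}{1-\rho}\Big|\le\frac{C}{(1-\rho)^{2/3}}\right)=1.$$
*Consequently, $\rho_k=1-\Gamma/k+O(k^{-4/3})$.*

Since $1-\eta\to\beta$, the TBT in Theorem 2 is asymptotic to $(\gamma+\frac12)/(1-\rho)$ for every workload. Padding thus acts like an overhead of half a tile. One would guess this if the batch size were spread uniformly modulo $t$, but by Theorem 2 it stays within $o(t)$ of a single value. Our proof uses an approximate symmetry that exchanges upward and downward transitions. See Appendix D.

## 5 Practical Insights from Theory

*Tile alignment protects latency.* Let $\gamma=0$. Consider a simplified RAD that admits requests in arrival order only while fewer than $t$ are active.

**Proposition 1.** *The capped scheduler is positive recurrent for every $\rho<1$. Its rounds last at most $1+w_{\max}$. The stationary mean number of requests at the start of a round, including those waiting, is at most $C(t+1/(1-\rho))$, where $C$ depends only on the workload.*

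Appendix E proves this by a standard drift argument [8]. GCB is stable at the same loads. However, letting $t\to\infty$ and then $\rho\to1$, its TBT and its total backlog are larger by a factor of order at least $1/(1-\rho)$.

*The transition comes well before the tile is full.* For the pure staircase at $\rho=3/4$, levels 1, 2 and 3 are metastable, with about $0.75t$, $1.5t$ and $2.25t$ requests. The steady state selects level 2. For the CodeLlama-34B fit in [6], $\gamma=11.28/35.47$, and Theorem 3 gives $\rho_1\approx0.565$. At that load a one-tile batch is only about 74% full.

*A load test can measure the wrong phase.* By Theorem 1, a test can remain for exponentially many rounds at a level whose stationary probability is exponentially small.

## 6 Conclusion

Tile padding gives continuous batching many long-lived operating points, and the steady state moves between them through discontinuous transitions. We located the transitions exactly for staircase batch times, and asymptotically for all bounded workloads.

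The results assume ample memory and describe large tile widths. We have not measured the effect on hardware. For general workloads, we do not have a closed form for $\rho_k$ and have not shown that consecutive critical loads are always distinct.

## A Stability and Metastability Proof

Throughout the appendices, vector inequalities are coordinatewise, $\|\cdot\|$ is the maximum norm, and a scalar also denotes the corresponding constant vector. Constants never depend on $t$.

### A.1 A monotone recursion

Let $u_i=p_i/\bar L$ and $u_*=\min_iu_i$. Let $X_m(i,s)$ be the number of type-$i$ requests of age $s$ in round $m$, divided by $tu_i$. Define
$$n(x)=\sum_{i,s}u_ix(i,s),\qquad w(x)=\sum_{i,s}u_iw_i(s)x(i,s),$$
$$g(x)=\beta\big(\gamma+\max\{1,\lceil n(x)\rceil\}+w(x)\big).$$
Then $N_m=tn(X_m)$ and $\beta T_m=g(X_m)$. Also $n(1)=1$ and $\beta w(1)=1-\beta$. The function $g$ is nondecreasing. For scalars $a\ge0$ and half-integers $z\in\{\frac12,\frac32,\dots\}$,
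$$g(a)\ge\max\{a,\beta\},\qquad g(z)=z+\Gamma.\tag{2}$$

For $a\in\mathbb R^d$, let $a\oplus x$ have entry $a_i$ at $(i,0)$ and entry $x(i,s-1)$ at $(i,s)$ for $s\ge1$. Define the Poisson quantile
$$Q(\mu,\xi)=\min\{j\ge0:P(\mathrm{Poi}(\mu)\le j)\ge\Phi(\xi)\},$$
which is nondecreasing in both arguments. With independent standard normal variables $Z_{m,i}$, we can realize GCB as
$$X_{m+1}=\left(\frac{Q(tu_i\rho g(X_m),Z_{m+1,i})}{tu_i}\right)_i\oplus X_m.\tag{3}$$
Each new entry has conditional mean $\rho g(X_m)$. The chain is irreducible and aperiodic, since every arrival vector has positive probability and all entries are replaced within $\ell$ rounds.

Let $q(\mu,\xi)=\inf\{b\ge0:\psi(b,\mu)\ge\xi\}$. Fact 1 gives
$$\lceil q\rceil-1\le Q\le\lceil q\rceil.\tag{4}$$
By homogeneity, $q(\mu,\xi)=\mu q(1,\xi/\sqrt\mu)$. The function $\psi(\cdot,1)$ is smooth at $1$ with derivative $1$, and $q(1,y)=O(1+y^2)$. Hence $|q(1,y)-1-y|\le Cy^2$ for all $y$. With an absolute constant,
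$$|Q(\mu,\xi)-\mu-\sqrt\mu\,\xi|\le C(1+\xi^2).\tag{5}$$

### A.2 Stability

**Lemma 1.** *For $\rho<1$, the chain is positive recurrent and $\mathbb E N\le\rho(\gamma+1)t/(1-\rho)$. There are $C,c>0$, which may depend on $\rho$, such that $\pi_\rho(\|X\|>M)\le e^{(C-cM)t}$ for all $M$ and $t$.*

*Proof.* Assign work $1+w_i(s)$ to an iteration. Let $S$ be the work in the current round, $V$ the total remaining work of the admitted requests, and $v$ the total work of a random new request. Then
$$N\le S\le V\le CN,\qquad \lambda\mathbb Ev=\rho,\qquad tT\le S+(\gamma+1)t.$$
Put $\rho_+=(1+\rho)/2$, and choose $\theta>0$ with $\lambda(\mathbb Ee^{\theta v}-1)\le\theta\rho_+$. The next value $V'$ satisfies
$$\mathbb E[e^{\theta V'}\mid X]\le e^{\theta(V-S+\rho_+tT)}\le e^{\theta(1-c)V+\theta(\gamma+1)t}\le\tfrac12e^{\theta V}+e^{Ct}.\tag{6}$$
The Foster–Lyapunov criterion gives positive recurrence and $\mathbb Ee^{\theta V}\le2e^{Ct}$. The tail bound follows from $V\ge tu_*\|X\|$. Finally, stationarity of $V$ gives $\mathbb ES=\rho t\,\mathbb ET\le\rho\,\mathbb ES+\rho(\gamma+1)t$. □

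### A.3 Proof of Theorem 1

If $x$ is at level $k$, then
$$|\rho g(x)-z_k|=\rho\beta\,|w(x-z_k)|\le\eta\|x-z_k\|.\tag{7}$$
Choose $\zeta>0$ with $[z_k-\zeta,z_k+\zeta]\subset(k-1,k)$. The box $\|x-z_k\|\le\zeta$ lies in level $k$ and contains states for large $t$. Since $\eta<1$, (7) and the Chernoff bound show that the chance of leaving the box in one round is at most $2de^{-c't}$ for some $c'>0$. A union bound proves the theorem with $c=c'/3$. □

## B Phase Transition Proof

Section B.1 shows that transitions are sharp. Section B.2 shows that every level is abandoned before load one. Section B.3 gives the approximation that makes the thresholds independent of $t$. Call a set $E$ *increasing* if $x\in E$ and $x'\ge x$ imply $x'\in E$.

### B.1 Sharpness

**Lemma 2.** *For every increasing $E$, every $t$, and $\rho<\rho'<1$,*
$$\Phi^{-1}(\pi_{\rho'}(E))\ge\Phi^{-1}(\pi_\rho(E))+\sqrt{2\beta u_*t}\,\big(\sqrt{\rho'}-\sqrt\rho\big).$$

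*Proof.* Let $F_j$ be the distribution function of $\sqrt{2G}$, where $G$ is a sum of $j\ge1$ independent unit exponentials. Its density is proportional to $y^{2j-1}e^{-y^2/2}$ on $(0,\infty)$. By Fact 3, $\Phi^{-1}(F_j(y))-y$ is nondecreasing. Moreover, $Q(\mu,\xi)\ge j$ if and only if $-\xi<\Phi^{-1}(F_j(\sqrt{2\mu}))$. Therefore
$$Q(\mu',\xi')\ge Q(\mu,\xi)\quad\text{whenever }\mu'\ge\mu\text{ and }\xi'\ge\xi-\big(\sqrt{2\mu'}-\sqrt{2\mu}\big).$$

Let $r$ be the last term in the lemma. Run (3) from $0$ with load $\rho$ and noise $Z$, and also with load $\rho'$ and noise $Z'\ge Z-r$. Since $g\ge\beta$, induction gives $X'_m\ge X_m$. Thus the set of noise sequences with $X'_m\in E$ contains the Euclidean $r$-neighborhood of the set with $X_m\in E$. Apply Fact 2 and let $m\to\infty$. □

### B.2 Every level is abandoned

**Lemma 3.** *Fix a positive half-integer $z$. For all $\rho<1$ sufficiently close to $1$, $\pi_\rho(X\ge z)\to1$.*

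*Proof.* Let $E=\{x\ge z\}$ and $\zeta\in(0,1)$. Take $\rho\ge\frac12$ with $\rho(z+\Gamma)\ge z+\Gamma/2$ and $(1-\rho)(z+1)\le\zeta$. By (2), the probability of leaving $E$ in one round is at most $de^{-ct}$, where $c$ is independent of $\rho$ and $\zeta$.

Let $a_j=\beta+j\zeta$, and let $J$ be the least $j\ge1$ with $a_j\ge z$. From an arbitrary state, require all new entries in the $j$th block of $\ell$ rounds to be at least $a_j$, for $j=1,\dots,J$. As long as these requirements hold, (2) shows that the conditional means in block $j$ are at least $\rho a_{j-1}\ge a_j-2\zeta$.

We have $D(a\|\mu)\le(a-\mu)^2/\mu$ and $J\le z/\zeta+1$. By Cramér's theorem, all the requirements hold with probability at least $e^{-C\zeta t-o(t)}$, uniformly in the initial state, with $C$ independent of $\rho$ and $\zeta$. They force $X_{J\ell}\in E$. In stationarity,
$$\pi_\rho(E^c)e^{-C\zeta t-o(t)}\le P(X_0\notin E,X_{J\ell}\in E)=P(X_0\in E,X_{J\ell}\notin E)\le J\ell de^{-ct}.$$
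Choose $\zeta<c/C$. □

### B.3 A finite-state approximation

**Lemma 4.** *Let $\rho<\rho'<1$. There are laws $\nu_t$ on a fixed finite set containing $0$ such that $t^{-1}\ln\nu_t(y)$ converges for each $y$ and, for large $t$ and all increasing $E$,*
$$\pi_\rho(E)-4e^{-t}\le\nu_t(E)\le\pi_{\rho'}(E).$$

*Proof.* For integers $M$ and $1/\zeta$ chosen below, put $\mathcal R(b)=\min\{M,\zeta\lceil b/\zeta\rceil\}$. Let $Y$ follow (3) at load $\rho$, with $\mathcal R$ applied to each new entry. For large $t$, this is an irreducible aperiodic chain on a fixed grid. Let $\nu_t$ be its stationary law. Each nonzero transition probability has a finite limiting exponent by Cramér's theorem. By Fact 4, so does each $\nu_t(y)$.

*Left inequality.* Run stationary versions of $X$ and $Y$ at load $\rho$ with common noise. By Lemma 1, choose $M_0$ with $\pi_\rho(\|X\|>M_0)\le e^{-t}$. From any $x\le M_0$, the next $\ell$ rounds have no arrivals with probability at least $e^{-At}$, for some constant $A$.

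Let $J=\lceil te^{At}\rceil$ and consider $2J$ blocks of $\ell$ rounds. By Markov's inequality, at least $J$ blocks start with $X\le M_0$, except with probability $2e^{-t}$. Hence $X$ visits $0$, except with probability at most $2e^{-t}+(1-e^{-At})^J\le3e^{-t}$.

By Lemma 1 and a union bound, we can choose $M$, independently of $t$ and $\zeta$, so that $X\le M$ throughout these blocks except with probability $e^{-t}$. After $X$ visits $0$, monotonicity gives $X\le Y$ for as long as $X\le M$. Comparing the chains at the final time proves the inequality.

*Right inequality.* The function $\psi$ is continuous and strictly decreasing in its second argument. By compactness, choose $\zeta$ so that
$$\psi(b+2\zeta,\rho'a)\le\psi(b,\rho a)\qquad\text{for }0\le b\le M+1,\ \ \beta\le a\le g(M).$$
We claim that, for these $a$, all $\xi$, and all $n\ge2/\zeta$,
$$\mathcal R\big(Q(n\rho a,\xi)/n\big)\le Q(n\rho'a,\xi)/n.$$
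This is immediate if $Q(n\rho a,\xi)$ is $0$ or at least $nM$. Otherwise, (4) gives $b:=q(n\rho a,\xi)/n\in(0,M+1]$, and so $\xi=\sqrt n\,\psi(b,\rho a)$. Therefore $q(n\rho'a,\xi)\ge n(b+2\zeta)$. By (4), $Q(n\rho'a,\xi)\ge Q(n\rho a,\xi)+n\zeta$, which proves the claim.

Take $n=tu_i$. Started from $0$ with common noise, $Y$ stays below the chain at load $\rho'$. Let the number of rounds tend to infinity. □

### B.4 Proof of Theorem 2

Let $E=\{K>k\}$, and define
$$\rho_k=\inf\{\rho\in(0,1):\limsup_t\pi_\rho(E)>0\}.$$
Lemma 3 gives $\rho_k<1$.

If $\rho<\rho'<\rho_k$, then $\pi_{\rho'}(E)\le\frac12$ for large $t$. Lemma 2 gives $\pi_\rho(E)\le e^{-ct}$.

Now let $\rho_k<\rho<\rho'<1$. Some load below $\rho$ gives $E$ a probability bounded away from zero along a subsequence. By Lemma 2, $\pi_\rho(E^c)$ is exponentially small along that subsequence. By Lemma 4, so is $\nu_t(E^c)$. Since $t^{-1}\ln\nu_t(E^c)$ converges, its limit is negative. Hence $\pi_{\rho'}(E^c)\le\nu_t(E^c)\le e^{-ct}$ for all large $t$.

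Lemma 1 gives $\pi_\rho(E)\le\rho(\gamma+1)/((1-\rho)k)$. It follows that $\rho_1>0$ and $\rho_k\to1$.

Finally, let $\rho_{k-1}<\rho<\rho_k$. Any fixed number of consecutive stationary rounds are all at level $k$ with probability tending to one. The states are tight by Lemma 1, so each new entry differs from its conditional mean by $o_P(1)$. By (7), for each fixed $j$,
$$\|X_{j\ell}-z_k\|\le\eta^j\|X_0-z_k\|+o_P(1).$$
Stationarity and tightness give $X\to z_k$ in probability. The limits of $N/t$ and $T$ follow. □

## C Exact Critical Loads Proof

Here $w\equiv0$, and constants depend only on $\rho$, $\gamma$ and the level under discussion. Put $h_k=k+\gamma$ and
$$r_k=k\ln\frac{h_{k+1}}{h_k}=\int_0^1\frac{k}{k+\gamma+v}\,dv.$$
The $r_k$ increase strictly to $1$, and
$$\frac k{h_{k+1}}<r_k<\frac k{h_k},\qquad D(k\|\rho h_{k+1})-D(k\|\rho h_k)=\rho-r_k.\tag{8}$$

### C.1 A Poisson construction

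Let $\Pi_m$, $m\in\mathbb Z$, be independent Poisson processes of rate $\lambda t$ on $(0,\infty)$, with independent output lengths as marks. In a stationary version of the system, round $m$ admits the points of $\Pi_m$ in $(0,T_{m-1}]$, and $\Pi_m$ is independent of all earlier rounds.

For a positive sequence $a=(a_j)$, define
$$N_m[a]=\sum_{s=0}^{\ell-1}\#\{\text{points of }\Pi_{m-s}\text{ in }(0,a_{m-s}]\text{ with }L>s\}.$$
This is nondecreasing in $a$, and equals $N_m$ when $a_j=T_{j-1}$. For deterministic $a$, it is Poisson with mean $t\rho\sum_sf_sa_{m-s}$, where the weights $f_s=P(L>s)/\bar L$ sum to one.

**Lemma 5.** *There is a constant $b_0$ with $\pi_\rho(T>b_0)\le C\ell e^{-ct}$.*

*Proof.* Let $b_0=(\gamma+1)/(1-\rho^{1/4})$ and $b_j=\rho^{-j/2}b_0$. If $T_m>b_j$, then $N_m>t\rho^{1/4}b_j$. So either one of the previous $\ell$ rounds lasted more than $b_{j+1}$, or $N_m[b_{j+1}]>t\rho^{1/4}b_j$. This last variable has mean $t\rho^{1/2}b_j$, so the second event has probability at most $e^{-ctb_j}$. Iterating backward in time gives
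$$P(T_0>b_0)\le\sum_{j<J}(j\ell+1)e^{-ctb_j}+(J\ell+1)P(T_0>b_J).$$
The last term vanishes as $J\to\infty$, because $\mathbb ET_0<\infty$. □

### C.2 Crossing one tile boundary

**Lemma 6.** *Let $k\ge1$.*

*(a) If $\rho>r_k$, then $\pi_\rho(K\le k)\le\ell\,\pi_\rho(K\le k-1)+C\ell e^{-ct}$.*

*(b) If $\rho<r_k$, then $\pi_\rho(K\ge k+1)\le\ell\,\pi_\rho(K\ge k+2)+C\ell e^{-ct}$.*

*Proof.* (a) By (8) and the monotonicity of $r_k$, we have $\rho h_{k+1}>k$ and $\rho h_k>k-1$. In stationarity, long runs above level $k$ begin as often as they end. Thus
$$\begin{aligned}P(K_0\le k;\ K_1,\dots,K_\ell>k)&=P(K_0,\dots,K_{\ell-1}>k;\ K_\ell\le k)\\&\le P(N_\ell[h_{k+1}]\le kt)\le e^{-tD(k\|\rho h_{k+1})}.\end{aligned}\tag{9}$$

Let $y=\max\{k+\zeta,\rho h_k\}$ and $\theta=\ln(y/(\rho h_k))\ge0$. By (8), we can fix $\zeta>0$ so small that
$$y\le\rho h_{k+1},\qquad D(y\|\rho h_k)+\theta\zeta<D(k\|\rho h_{k+1}).$$
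Put $S=N_\ell[h_k]$ and define
$$d\tilde P/dP=\exp\big(\theta S-t(y-\rho h_k)\big).$$
By the Poisson likelihood formula [5], this multiplies the intensity of the points counted by $S$ by $e^\theta$. It leaves all other points, and the history up to round $0$, unchanged in law.

Let $a_j=h_k$ for $j\le\ell$ and $a_j=h_{k+1}$ for $j>\ell$. Let $\mathcal G$ be the event that

1. $N_m[h_k]>(k-1)t$ for $1\le m<\ell$, a condition omitted if $k=1$;
2. $N_m[a]>kt$ for $\ell\le m<2\ell$;
3. $S\le(y+\zeta)t$.

Under $\tilde P$, all these variables are Poisson. The means in condition 1 are at least $t\rho h_k$, and $S$ has mean $ty$. In condition 2, every counted point admitted by round $\ell$ is also counted by $S$. The mean there is therefore
$$t\Big(y\sum_{s\ge m-\ell}f_s+\rho h_{k+1}\sum_{s<m-\ell}f_s\Big)\ge ty\ge t(k+\zeta).\tag{10}$$
Hence $\tilde P(\mathcal G^c)\le2\ell e^{-ct}$, uniformly over output-length distributions.

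Let $\mathcal E=\{K_0=k,\ K_j\ge k\text{ for }-\ell<j\le0\}$. On $\mathcal E\cap\mathcal G$, induction using condition 1 gives $K_1,\dots,K_{\ell-1}\ge k$. Induction using condition 2 then gives $K_\ell,\dots,K_{2\ell-1}>k$. So a run as in (9) begins in one of the rounds $1,\dots,\ell$. By condition 3,
$$\tilde P(\mathcal E\cap\mathcal G)\le e^{t(D(y\|\rho h_k)+\theta\zeta)}\cdot\ell e^{-tD(k\|\rho h_{k+1})}\le\ell e^{-ct}.$$
Thus $P(\mathcal E)=\tilde P(\mathcal E)\le3\ell e^{-ct}$. Finally, $P(K_0\le k)\le P(\mathcal E)+\ell P(K_0\le k-1)$.

(b) Now $\rho h_k<k$ and $\rho h_{k+1}<k+1$. As in (9),
$$P(K_0>k;\ K_1,\dots,K_\ell\le k)\le P(N_\ell[h_k]>kt)\le e^{-tD(k\|\rho h_k)}.$$
Take $y=\min\{k-\zeta,\rho h_{k+1}\}$ and $\theta=\ln(y/(\rho h_{k+1}))\le0$. By (8), choose $\zeta>0$ so that $y\ge\rho h_k$ and $D(y\|\rho h_{k+1})+|\theta|\zeta<D(k\|\rho h_k)$.

Tilt $S=N_\ell[h_{k+1}]$ by $\theta$, and interchange $h_k$ and $h_{k+1}$ in $a$. Over the same ranges of $m$, the three conditions become
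$$N_m[h_{k+1}]\le(k+1)t,\qquad N_m[a]\le kt,\qquad S\ge(y-\zeta)t.$$
The mean corresponding to (10) is at most $ty$, so again $\tilde P(\mathcal G^c)\le2\ell e^{-ct}$.

Let $\mathcal E=\{K_0=k+1,\ K_j\le k+1\text{ for }-\ell<j\le0\}$. Then $\mathcal E\cap\mathcal G$ forces $K_\ell,\dots,K_{2\ell-1}\le k$. The same change of measure gives $P(\mathcal E)\le3\ell e^{-ct}$, which proves (b). □

### C.3 Proof of Theorem 3

Let $r_{k-1}<\rho<r_k$, with $r_0=0$. Apply Lemma 6(a) at levels $1,\dots,k-1$, starting from $\pi_\rho(K\le0)=0$. Apply Lemma 6(b) downward to level $k$ from a fixed level above $b_0$, starting from Lemma 5. The number of steps depends only on $\rho$ and $\gamma$. Hence $\pi_\rho(K\ne k)\le C\ell^Ce^{-ct}$, and so $\rho_k=r_k$. □

## D Half-Tile Law Proof

The argument has four steps.

1. Section D.1 introduces a Gaussian recursion with an exact reflection symmetry.
2. Section D.2 shows that a small upward bias makes this recursion climb reliably.
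3. Section D.3 transfers that conclusion to GCB.
4. Section D.4 iterates over the levels.

Constants in this appendix depend only on the workload and $\gamma$.

### D.1 A symmetric recursion

For real vectors $y$, put $G(y)=\beta\big(\lceil n(y)-\frac12\rceil+w(y)\big)$. This function is nondecreasing, and $G(y+j)=G(y)+j$ for integers $j$. It is within $\frac12$ of $\beta(n(y)+w(y))$, which is a convex combination of the entries of $y$. Also,
$$G(-y)\le-G(y),\quad\text{with equality unless }n(y)\in\mathbb Z+\tfrac12.\tag{11}$$
For a half-integer $z>\|y\|$,
$$g(z+y)=z+\Gamma+G(y).\tag{12}$$

Let $b_i=u_i^{-1/2}$ and $b=\max_ib_i$. For $\delta\in[0,1]$ and $\sigma\in(0,1]$, define
$$U_0=0,\qquad U_{m+1}=\big(G(U_m)+\delta+\sigma b_iZ_{m+1,i}\big)_i\oplus U_m.\tag{13}$$
Write $\operatorname{osc}(y)$ for the largest entry of $y$ minus the smallest.

**Lemma 7.** *There is a summable sequence $c_j\ge0$, independent of $\delta$ and $\sigma$, such that*
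$$\operatorname{osc}(U_m)\le\sum_{j\ge0}c_j(1+\sigma\|Z_{m-j}\|),$$
*where $Z_j=0$ for $j\le0$.*

*Proof.* Let $G_m=G(U_m)$ for $m\ge0$, and $e_{m,i}=\delta+\sigma b_iZ_{m,i}$ for $m\ge1$. Set both to zero at earlier indices. Then $U_m(i,s)=G_{m-s-1}+e_{m-s,i}$, so
$$G_m=\sum_{s<\ell}\alpha_sG_{m-1-s}+\epsilon_m,\qquad|\epsilon_m|\le\tfrac12+\max_{i,\,s<\ell}|e_{m-s,i}|.$$
Here the weights $\alpha_s=\beta\sum_{i:L_i>s}u_i(1+w_i(s))$ are positive and sum to one.

Factor $1-\sum_s\alpha_sx^{s+1}=(1-x)p(x)$. Since $\alpha_0>0$, the only zero of the left side in the closed unit disc is $x=1$. Moreover, $p(1)=\sum_s(s+1)\alpha_s>0$. Thus $1/p$ has absolutely summable Taylor coefficients, and $G_m-G_{m-1}$ is their convolution with $\epsilon$. Summing at most $\ell$ consecutive differences, and adding the $e$ terms, proves the bound. □

### D.2 A small bias is decisive

A *trial* runs (13) until $U_m\ge1$, or $U_m\le-1$, or $m=J_0$. It *succeeds* if it ends with $U_m\ge1$.

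**Lemma 8.** *There is a constant $A$ such that, with $J_0=2\ell\lceil2e^{A/\sigma^2}\rceil$, the following holds. For each $\delta\in(0,1]$ and all sufficiently small $\sigma$, a trial fails with probability at most $\exp(-\delta^2/(4b^2\sigma^2))$.*

*Proof.* First let $\delta=0$. Let $\tau$ be the first time that $U\ge1$ or $U\le-1$. By Lemma 7, $\mathbb E\operatorname{osc}(U_m)\le C$. Divide the first $J_0$ rounds into blocks of length $\ell$. By two applications of Markov's inequality, with probability at least $3/4$, at least half the blocks start with $\operatorname{osc}(U)\le8C$.

If such a block starts before $\tau$, then $\|U\|\le1+8C$ at its start. All its new entries then fall in $[1,2]$ with conditional probability at least $e^{-A/\sigma^2}$, for a constant $A$. This forces $U\ge1$. Therefore $P(\tau>J_0)\le\frac14+e^{-2}<\frac12$.

For $m\ge1$, $n(U_m)$ has a density. By (11), replacing $Z$ with $-Z$ almost surely replaces $U$ with $-U$. So the set $\mathcal S\subset\mathbb R^{dJ_0}$ of successful noise sequences has Gaussian measure at least $\frac14$.

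Now let $\delta>0$. Suppose $Z$ is within Euclidean distance $\delta/(b\sigma)$ of some $Z'\in\mathcal S$. By monotonicity, the biased path driven by $Z$ dominates the unbiased path driven by $Z'$, so it also succeeds. By Fact 2, the failure probability is at most $1-\Phi\big(\Phi^{-1}(\frac14)+\delta/(b\sigma)\big)$. □

Trials end at random times, whereas stationarity applies at deterministic times. The next lemma makes this conversion.

**Lemma 9.** *There are constants $M,C_1\ge1$ with the following property. For each $\delta\in(0,1]$ and small $\sigma$, there are a deterministic time $J$ and a process $Y$, which is a function of $Z$, with $Y_0=0$. With probability tending to one as $\sigma\to0$,*

*(i) $\sigma\|Z_m\|\le M$ and $\|Y_m\|\le C_1/\delta^2$ for $1\le m\le J$;*

*(ii) $Y_{m+1}\le(G(Y_m)+\delta+\sigma b_iZ_{m+1,i})_i\oplus Y_m$ for $m<J$;*

*(iii) $Y_J\ge1$.*

*Proof.* Let $M=\max\{1,\sqrt{8A}\}$. While $\sigma\|Z_m\|\le M$, a trial satisfies $\|U_m\|\le B$ for an integer constant $B$. Indeed, before its last step $\|U\|\le1+\operatorname{osc}(U)$, which Lemma 7 bounds. The last step adds at most $\frac32+bM$. Put
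$$F=\lceil12Ab^2/\delta^2\rceil,\qquad\Theta=B(F+1)+1,\qquad J=\Theta J_0.$$

Run successive trials on fresh noise. Their outcomes are independent and identically distributed. Maintain an integer *base* $j$, initially $0$, and let $Y=j+U$ during a trial. When a trial ends, replace $j$ by $\min\{j+1,\Theta\}$ on success and by $j-B$ on failure. At that time, reset $Y$ to the new base. Under the noise bound, each reset can only lower $Y$, which gives (ii).

For small $\sigma$ we have $J\le e^{2A/\sigma^2}$. Consider the following three events.

- The noise bound fails by time $J$. This has probability at most $2dJe^{-4A/\sigma^2}$.
- One of the first $\Theta$ trials fails. This has probability at most $\Theta e^{-\delta^2/(4b^2\sigma^2)}$.
- Some window of $(B+1)F$ consecutive trials, starting among the first $J$, contains at least $F$ failures. This has probability at most $J2^{(B+1)F}e^{-3A/\sigma^2}$.

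All three probabilities vanish as $\sigma\to0$. Outside these events, the base climbs directly to $\Theta$ by time $J$. After any visit to $\Theta$ before time $J$, the next window has fewer than $F$ failures and more than $BF$ successes. The base therefore stays at least $\Theta-BF$ and returns to $\Theta$ within that window. Hence $Y_J\ge\Theta-BF-B=1$, and $\|Y_m\|\le\Theta+B\le C_1/\delta^2$ for $m\le J$. □

### D.3 Comparison with continuous batching

**Lemma 10.** *There are constants $C_2,\varepsilon_0>0$ with the following property. Let $z$ be a positive half-integer with $\varepsilon:=1-\rho+1/z\le\varepsilon_0$. Put $\delta=(C_2\varepsilon)^{1/3}$ and $\Delta=\Gamma-(1-\rho)z$. As $t\to\infty$,*

*(a) if $\Delta\ge2\delta$, then $\pi_\rho(X\ge z+1)\ge\pi_\rho(X\ge z)-o(1)$;*

*(b) if $\Delta\le-2\delta$, then $\pi_\rho(X\le z-1)\ge\pi_\rho(X\le z)-o(1)$.*

*Proof.* Let $t\ge z$ and $\sigma=\sqrt{z/t}$. Suppose $1\le R<z$, $\|y\|\le R$ and $\sigma|\xi|\le M$. Put $\mu=\rho g(z+y)$. By (12),
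$$\mu=z+G(y)+\Delta-(1-\rho)(\Gamma+G(y)).$$
We also have
$$\big|\sqrt{\mu/t}-\sigma\big|\,|\xi|\le M|\mu/z-1|\le CR\varepsilon,\qquad\frac{1+\xi^2}t\le\frac{1+M^2}z.$$
Thus (5) gives a constant $C_3$ with
$$\left|\frac{Q(tu_i\mu,\xi)}{tu_i}-\big(z+G(y)+\Delta+\sigma b_i\xi\big)\right|\le C_3R\varepsilon.\tag{14}$$
Set $C_2=C_1C_3$ and $R=C_1/\delta^2$, so that the right side equals $\delta$. Since $R=O(\varepsilon^{-2/3})$ and $z\ge1/\varepsilon$, a small $\varepsilon_0$ ensures $\delta\le1$ and $1\le R<z$.

(a) Run the stationary chain (3) and the process $Y$ of Lemma 9 with the same noise. Suppose $X_0\ge z$ and (i)–(iii) hold. If $X_m\ge z+Y_m$, then monotonicity and (14) show that the $i$th new entry of $X_{m+1}$ is at least
$$z+G(Y_m)+\delta+\sigma b_iZ_{m+1,i}.$$
By (ii), $X_{m+1}\ge z+Y_{m+1}$. Induction gives $X_J\ge z+1$. Since $J$ is deterministic, $X_J$ has law $\pi_\rho$. Since $\sigma\to0$ as $t\to\infty$, (i)–(iii) fail with probability $o(1)$.

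(b) Construct $Y$ from $-Z$, and suppose $X_0\le z$. If $X_m\le z-Y_m$, then (11) and (14) bound the $i$th new entry above by
$$z-\big(G(Y_m)+\delta-\sigma b_iZ_{m+1,i}\big).$$
The same induction gives $X_J\le z-Y_J\le z-1$. □

### D.4 Proof of Theorem 4

Decrease $\varepsilon_0$ so that $2(C_2\varepsilon_0)^{1/3}\le\Gamma/2$. Fix a half-integer $\underline z\ge2/\varepsilon_0$. Take $\rho$ so close to $1$ that $1-\rho\le\varepsilon_0/2$ and, by Lemma 3, $\pi_\rho(X\ge\underline z)\to1$. Let $z^*=\Gamma/(1-\rho)$, so that $\Delta=(1-\rho)(z^*-z)$.

For $\underline z\le z\le z^*/2$, we have $\Delta\ge\Gamma/2\ge2\delta$. For $z\ge z^*/2$, we have $2\delta\le C(1-\rho)^{1/3}$. So Lemma 10(a) applies at every half-integer from $\underline z$ up to $z^*-C(1-\rho)^{-2/3}$. Finitely many applications give
$$\pi_\rho\big(X\ge z^*-C(1-\rho)^{-2/3}\big)\to1.$$

Likewise, Lemma 10(b) applies at every half-integer above $z^*+C(1-\rho)^{-2/3}$. By Lemma 1, $\pi_\rho(X\le z)\to1$ for some such $z$. Descending from it gives
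$$\pi_\rho\big(X\le z^*+C(1-\rho)^{-2/3}\big)\to1.$$
The level $K$ is within one of $n(X)$, which is a weighted average of the entries. This proves the first assertion.

In particular, $|K-z^*|\le C'(z^*)^{2/3}$ with probability tending to one. For large $k$, the load with $z^*=k+2C'k^{2/3}$ therefore gives $K>k$. The load with $z^*=k-2C'k^{2/3}$ gives $K\le k$. By Theorem 2, $\Gamma/(1-\rho_k)=k+O(k^{2/3})$, which is the second assertion. □

## E Proof of Proposition 1

Define $S$ and $V$ as in Lemma 1, with waiting requests now included in $V$. Let $H=t-N\in[0,t]$ be the padding. Then $tT=S+H$ and $1\le T\le1+w_{\max}$. If $H>0$, no request is waiting, so $VH\le CtH$.

Outside a finite set of states, $H=0$. There the first inequality in (6) contracts $e^{\theta V}$ by a factor at most $e^{-\theta(1-\rho_+)t}$. The chain is therefore positive recurrent, and $\mathbb EV^2<\infty$.

The increment of $V$ has conditional mean $H-(1-\rho)tT$ and conditional variance at most $Ct$. Stationarity of $V$ gives $\mathbb EH=(1-\rho)t\,\mathbb ET\le C(1-\rho)t$. Since $H^2\le tH$,
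$$\mathbb E(V'-V)^2\le Ct+C(1-\rho)t^2.$$
Stationarity of $V^2$, together with $T\ge1$, now gives
$$2(1-\rho)t\,\mathbb EV\le2\,\mathbb E[VH]+\mathbb E(V'-V)^2\le Ct+C(1-\rho)t^2.$$
The number of pending requests is at most $V$, which proves the bound. □
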